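# Convergence without Lagrange Multipliers of an Approximate Proximal Point Algorithm for Strictly Monotone General Variational Inequalities with Bounded Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Tian proved that their approximate proximal point algorithm (APPA) for general variational inequalities with separable operators converges when a Lagrange multiplier exists. We study the same algorithm, with a fixed parameter and square-summable relative errors, without this assumption. Suppose that the operator pairs are continuous, jointly nonsingular and strictly monotone, and that the solution set is nonempty and bounded. We prove that the whole primal sequence approaches the solution set. No constraint qualification, Lipschitz condition or modulus of monotonicity is needed. If the tails of the squared tolerances decay polynomially, the result extends to inconsistent constraints, with the least-violation problem in place of the original one. Conversely, every such pair that is monotone but not strictly monotone admits a non-convergent inexact run, after a constant shift and the addition of three variables, under suitable inconsistent constraints.

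**Keywords:** General variational inequalities, APPA, separable operators, constraint qualification, strict monotonicity, global convergence.

**AMS Subject Classification:** 90C33, 90C25, 47H05

## 1 Introduction

General variational inequalities, introduced by Noor [2], impose the constraint on the image of the unknown under a second operator. We consider the separable problem studied by Sun and Tian [1]: find $u^*\in\mathcal R^{n+m}$ such that

$$F(u^*)\in\Omega\quad\text{and}\quad \langle p-F(u^*),G(u^*)\rangle\ge0,\quad\forall p\in\Omega. \tag{1}$$

Here $u=(x,y)$, $F(u)=(f_1(x),f_2(y))$, $G(u)=(g_1(x),g_2(y))$, and

$$\Omega=\{p\in\mathcal K\mid Hp=b\},\qquad \mathcal K=\mathcal X\times\mathcal Y,\qquad H=(A\ \ B)\in\mathcal R^{r\times(n+m)}.$$

The sets $\mathcal X\subseteq\mathcal R^n$ and $\mathcal Y\subseteq\mathcal R^m$ are nonempty, closed and convex. The maps $f_1,g_1:\mathcal R^n\to\mathcal R^n$ and $f_2,g_2:\mathcal R^m\to\mathcal R^m$ are continuous.

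Building on [3], Sun and Tian proposed an APPA for (1) with square-summable relative errors, a criterion of the type introduced by Han and He [4]. Their Theorem 3.1 gives convergence when $f_i$ is $g_i$-monotone and $g_i$-Lipschitz, $g_i$ is nonsingular, and the primal–dual system of (1) has a solution. The last assumption is stronger than solvability of (1). It can fail even when $\mathcal X$ is a disc and the operators are linear (Example 3.1).

A solution of the system to which the proximal method is applied is also the starting point of the classical theory [5, 6], of multiplier methods for variational inequalities [7], and of recent work on monotone pairs [8, 9]. Kanzow and Steck [10] obtain optimal limit points without multipliers, but they safeguard the multiplier estimates and allow the penalty parameter to tend to infinity. For convex *minimization*, the unmodified augmented Lagrangian method has been analyzed on infeasible problems in [11, 12]. The closest work is that of Andrews, Carpentier and Taylor [13], who treat convex programs without feasibility or multipliers, with summable absolute errors. Their analysis uses the descent of the dual objective, and a variational inequality has no such objective.

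In this paper we analyze the algorithm of [1] without multipliers. For jointly nonsingular monotone pairs and a nonempty bounded solution set, we prove the following.

- If $f_i$ is strictly $g_i$-monotone, then the whole sequence $\{u^k\}$ approaches the solution set, under the error criterion of [1]. Strictness is a purely qualitative condition, and no modulus is assumed.
- The same holds for the least-violation problem when $\Omega=\emptyset$, provided that the tails of the squared tolerances decay at some polynomial rate.
- Strict monotonicity characterizes the pairs for which this conclusion holds under all constant shifts and all constraints, consistent or not, once three auxiliary variables are added.

Along the way we obtain, for merely monotone pairs, convergence in the mean and, when $\Omega\neq\emptyset$, an $O(k^{-1/4})$ bound on the constraint violation. The main step is Lemma 3.6. It uses earlier iterates in place of the missing multiplier, and it rules out rare excursions from the solution set by a finite-dimensional argument on angles.

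Section 2 contains the assumptions and some geometric facts. Section 3 states the algorithm and proves convergence. Section 4 proves the converse, and Section 5 concludes.

## 2 Preliminaries

We write $P_{\mathcal K}$ for the Euclidean projection onto $\mathcal K$, and $t^+=\max\{t,0\}$. The letter $C$ denotes constants that do not depend on the iteration counters. The parameter $\beta>0$ is fixed throughout. The following facts are standard [14].

**Lemma 2.1.** (a) For all $p$ and all $p'\in\mathcal K$, we have $\langle p-P_{\mathcal K}[p],p'-P_{\mathcal K}[p]\rangle\le0$. The map $I-P_{\mathcal K}$ is continuous and monotone.

(b) (Minty) A monotone operator $T$ is maximal if and only if $T+\varepsilon I$ is onto for some, equivalently every, $\varepsilon>0$. Its graph is then closed.

(c) The sum of a maximal monotone operator and an everywhere defined continuous monotone map is maximal monotone.

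The primal–dual solution set $\mathcal W^*$ consists of the pairs $(u,\lambda)$ such that $F(u)\in\Omega$ and $\langle p-F(u),G(u)-H^\top\lambda\rangle\ge0$ for all $p\in\mathcal K$. It is assumed nonempty in [1]. We allow it to be empty.

To treat consistent and inconsistent constraints together, put

$$\varphi(p)=\operatorname{dist}^2(p,\mathcal K)+\beta^2\|Hp-b\|^2,\qquad \Omega_\beta=\arg\min\varphi.$$

Let $\mathcal S$ be the solution set of (1) with $\Omega$ replaced by $\Omega_\beta$. **If $\Omega\ne\emptyset$, then $\Omega_\beta=\Omega$ and $\mathcal S$ is the solution set of (1).**

**Definition 2.1.** Let $f$ and $g$ map a Euclidean space into itself.

(a) $f$ is *$g$-monotone* if $\langle f(s)-f(t),g(s)-g(t)\rangle\ge0$ for all $s,t$.

(b) $f$ is *strictly $g$-monotone* if this inequality is strict whenever $f(s)\ne f(t)$.

(c) The pair $(f,g)$ is *jointly nonsingular* if there is $\rho>0$ such that $\|f(s)-f(t)\|+\|g(s)-g(t)\|\ge\rho\|s-t\|$ for all $s,t$.

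Property (c) holds when $g$ is nonsingular, as in [1]. It also holds for every classical variational inequality, where $f=I$. When $f=I$, property (b) is ordinary strict monotonicity of $g$. When $g$ is bijective, it says that $f\circ g^{-1}$ is paramonotone [15], which includes gradients of convex functions, cocoercive maps and strictly monotone maps.

**Assumptions.** In Sections 2 and 3 we assume:

(A1) $f_i$ is $g_i$-monotone, $i=1,2$.

(A2) $(f_i,g_i)$ is jointly nonsingular, $i=1,2$.

(A3) $\mathcal S$ is nonempty and bounded.

The next condition is imposed only where stated. It holds whenever each $f_i$ is strictly $g_i$-monotone.

(S) $\langle F(u)-F(u^*),G(u)-G(u^*)\rangle>0$ whenever $u^*\in\mathcal S$ and $F(u)\ne F(u^*)$.

Consider the convex set

$$\mathcal V=\{(p-\tilde p,\ \beta(Hp-b))\mid p\in\mathcal R^{n+m},\ \tilde p\in\mathcal K\}.$$

By (A3), $\Omega_\beta$ is nonempty. Hence $\mathcal V$ has a unique element $\bar v=(\bar v_1,\bar v_2)$ of least norm, $\|\bar v\|^2=\min\varphi$, and

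$$\Omega_\beta=\{p\mid p-\bar v_1\in\mathcal K,\ \beta(Hp-b)=\bar v_2\},\qquad \langle\bar v,v-\bar v\rangle\ge0\quad\forall v\in\mathcal V. \tag{2}$$

We also put

$$\Gamma=\{(F(u),\beta G(u))\mid u\in\mathcal R^{n+m}\},\qquad \Sigma=\{(F(u),\beta G(u))\mid u\in\mathcal S\}.$$

The set $\Sigma$ is nonempty and compact. It consists of the pairs $(p,q)\in\Gamma$ such that $p\in\Omega_\beta$ and $\langle q,p'-p\rangle\ge0$ for all $p'\in\Omega_\beta$.

**Lemma 2.2.** Under (A1) and (A2), $\Gamma$ is the graph of a maximal monotone operator, and $u\mapsto(F(u),\beta G(u))$ has a Lipschitz inverse on $\Gamma$.

**Proof.** The second assertion follows from (A2). By (A1),

$$\|(F+\beta G)(u)-(F+\beta G)(u')\|^2\ge\|F(u)-F(u')\|^2+\beta^2\|G(u)-G(u')\|^2.$$

By (A2), the continuous map $F+\beta G$ is therefore injective with closed range. Its range is open by invariance of domain, so the map is onto. Now apply Lemma 2.1(b). ∎

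**Lemma 2.3.** Let $(p^*,q^*)\in\Sigma$, let $(p_i,q_i)\in\Gamma$, and suppose that $t_i=\|(p_i,q_i)\|\to\infty$. Put $M_i=\langle q_i-q^*,p_i-p^*\rangle$. Then neither of the following can occur.

(a) $\operatorname{dist}(p_i,\mathcal K)+\|Hp_i\|=o(t_i)$, and $\limsup_i\langle q_i,p_i-p\rangle/t_i\le0$ for every $p\in\Omega_\beta$.

(b) Condition (S) holds, $M_i=o(t_i)$, and $\limsup_i\langle q_i,p^*-p\rangle/t_i\le0$ for every $p\in\Omega_\beta$.

**Proof.** We may assume that $(p_i,q_i)/t_i\to(a,c)\ne0$.

In case (a), $a$ is a recession direction of $\mathcal K$ and $Ha=0$. By (2), $p^*+ta\in\Omega_\beta$ for all $t\ge0$, so $\langle q^*,a\rangle\ge0$. Since $M_i\ge0$ and

$$\langle q_i,p_i-p^*\rangle/t_i=M_i/t_i+\langle q^*,a\rangle+o(1),$$

we obtain $M_i=o(t_i)$, $\langle q^*,a\rangle=0$ and $\langle q_i,p_i-p^*\rangle=o(t_i)$.

Thus in both cases $M_i=o(t_i)$ and $\langle c,p-p^*\rangle\ge0$ for all $p\in\Omega_\beta$. Also $\langle a,c\rangle=\lim M_i/t_i^2=0$. For $(p',q')\in\Gamma$, divide the inequality $\langle p_i-p',q_i-q'\rangle\ge0$ by $t_i$ and pass to the limit. This gives

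$$\langle a,q^*-q'\rangle+\langle c,p^*-p'\rangle\ge0.$$

Hence $\langle p^*+ta-p',q^*+tc-q'\rangle\ge0$, and by maximality $(p^*+ta,q^*+tc)\in\Gamma$ for all $t\ge0$. In case (b), condition (S) now forces $a=0$.

In either case $p^*+ta\in\Omega_\beta$ and

$$\langle q^*+tc,\ p-p^*-ta\rangle=\langle q^*,p-p^*\rangle+t\langle c,p-p^*\rangle\ge0,\quad\forall p\in\Omega_\beta.$$

So $\Sigma$ contains a ray, which contradicts (A3). ∎

## 3 APPA Method and Global Convergence without Multipliers

For an iterate $w^k=(u^k,\lambda^k)$, write

$$p^k=F(u^k),\qquad q^k=\beta G(u^k),\qquad s^k=q^k-\beta H^\top\lambda^k,\qquad z^k=(s^k,\lambda^k). \tag{3}$$

The vector $z^k$ is called $R(w^k)$ in [1]. The following is the method of [1], in the form given by equations (11)–(13) there. We omit the stopping test and allow any starting point.

**Algorithm 3.1.**

*Step 0.* Choose $w^0$ and tolerances $\delta_k\ge0$ with $\sum_k\delta_k^2<\infty$. Set $k=0$.

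*Step 1.* Find $w^{k+1}$ and $\xi^k\in\mathcal R^{n+m}$ such that

$$\tilde p^{k+1}:=p^{k+1}+s^{k+1}-s^k-\xi^k\in\mathcal K,\qquad \langle s^{k+1},p-\tilde p^{k+1}\rangle\ge0\quad\forall p\in\mathcal K, \tag{4}$$

$$\lambda^{k+1}=\lambda^k-\beta(Hp^{k+1}-b), \tag{5}$$

$$\|\xi^k\|\le\delta_k\|z^{k+1}-z^k\|. \tag{6}$$

*Step 2.* Increase $k$ by one and return to Step 1.

**Lemma 3.1.** Step 1 always has a solution with $\xi^k=0$.

**Proof.** Put $\pi(p)=(I-P_{\mathcal K})[p-s^k]$ and $\Psi(p)=\pi(p)+\beta^2H^\top(Hp-b)-\beta H^\top\lambda^k$. A pair $(p,q)\in\Gamma$ with $q+\Psi(p)=0$ gives an exact step, with $s^{k+1}=-\pi(p)$ and $\tilde p^{k+1}=P_{\mathcal K}[p-s^k]$.

By Lemma 2.1, for each $\varepsilon\in(0,1]$ there is $(p_\varepsilon,q_\varepsilon)\in\Gamma$ with $q_\varepsilon+\Psi(p_\varepsilon)+\varepsilon p_\varepsilon=0$. For fixed $p$, Lemma 2.1(a) gives

$$\langle\pi(p_\varepsilon),p_\varepsilon-p\rangle\ge\|\pi(p_\varepsilon)\|^2-\|\pi(p_\varepsilon)\|\,\|s^k+P_{\mathcal K}[p]-p\|.$$

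Young's inequality then yields a constant $C_p$, independent of $\varepsilon$, such that

$$\langle q_\varepsilon,p_\varepsilon-p\rangle\le C_p-\tfrac12\|\pi(p_\varepsilon)\|^2-\tfrac12\beta^2\|Hp_\varepsilon\|^2.$$

Take $p=p^*$, where $(p^*,q^*)\in\Sigma$. The left side is then at least $\langle q^*,p_\varepsilon-p^*\rangle$, so $\|\pi(p_\varepsilon)\|^2+\|Hp_\varepsilon\|^2=O(1+\|p_\varepsilon\|)$. By Lemma 2.3(a), the pairs $(p_\varepsilon,q_\varepsilon)$ are bounded. Any cluster point as $\varepsilon\to0$ is the required pair. ∎

From now on, $\{w^k\}$ is any sequence generated by Algorithm 3.1. For $k\ge1$ define

$$v^k=(p^k-\tilde p^k,\ \beta(Hp^k-b))\in\mathcal V,\qquad e^k=(\xi^{k-1},0),$$

$$h_k=\langle z^k,v^k-\bar v\rangle,\qquad d_k=\operatorname{dist}((p^k,q^k),\Sigma).$$

Then $\varphi(p^k)\le\|v^k\|^2$, and (4)–(5) give

$$z^k=z^{k-1}-v^k+e^k. \tag{7}$$

For $v=(p-\tilde p,\beta(Hp-b))\in\mathcal V$, relations (3) and (4) show that

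$$\langle z^k,v^k-v\rangle=\langle q^k,p^k-p\rangle+\langle s^k,\tilde p-\tilde p^k\rangle\ge\langle q^k,p^k-p\rangle.$$

In particular,

$$\langle z^l,v^j-v^l\rangle\le\langle q^l,p^j-p^l\rangle,\quad\forall j,l\ge1, \tag{8}$$

$$\langle q^k,p^k-p\rangle\le h_k,\quad\forall p\in\Omega_\beta. \tag{9}$$

We remove the linear drift of $z^k$, as is usual for nonexpansive iterations without fixed points [16]. Put $\hat z^k=z^k+k\bar v$ and $\hat v^k=v^k-\bar v$. Then $\hat z^k=\hat z^{k-1}-\hat v^k+e^k$, so for every vector $z$,

$$\|\hat z^k-z\|^2=\|\hat z^{k-1}-z\|^2-2\langle\hat v^k-e^k,\hat z^k-z\rangle-\|\hat v^k-e^k\|^2. \tag{10}$$

The next lemma is a relative-error form of the familiar near-monotonicity of proximal residuals; compare [13, Lemma 2.1].

**Lemma 3.2.** The sequence $\{\|v^k\|\}$ converges, and $\sum_k\|e^k\|^2<\infty$. For all large $k$,

$$\|e^k\|\le2\delta_{k-1}\|v^k\|,\qquad \sup_{j\ge k}\|v^j\|^2\le2\|v^k\|^2,\qquad \sum_{j>k}\|v^j-v^{j-1}\|^2\le4\|v^k\|^2. \tag{11}$$

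**Proof.** The first bound follows from (6) and (7) once $\delta_{k-1}\le1/2$. Add (8) to the same inequality with $j$ and $l$ exchanged. By (A1), this gives $\langle z^j-z^l,v^j-v^l\rangle\ge0$. For $l=j-1\geq1$ it reads $\langle v^j-v^{j-1},v^j-e^j\rangle\le0$, and therefore

$$\|v^j\|^2+\tfrac12\|v^j-v^{j-1}\|^2\le\|v^{j-1}\|^2+2\|e^j\|^2. \tag{12}$$

Hence $(1-8\delta_{j-1}^2)\|v^j\|^2\le\|v^{j-1}\|^2$ for large $j$, which gives the second bound. It follows that $\sum_{j>k}\|e^j\|^2\le\|v^k\|^2/2$ for large $k$. Summing (12) now gives the third bound. Finally, (12) and the summability of $\|e^j\|^2$ imply that $\|v^k\|$ converges. ∎

**Lemma 3.3.** The following statements hold.

(a) $\|(p^k,q^k)\|\le C(1+h_k^+)$ and $h_k\ge-C$.

(b) $v^k\to\bar v$.

(c) $d_k\to0$ along every subsequence on which $\limsup h_k\le0$.

(d) $\sum_{j=1}^k|h_j|=o(k)$ and $\sum_{j=1}^kd_j=o(k)$.

**Proof.** (a) If the first bound fails, then along a subsequence $\|(p^k,q^k)\|\to\infty$ and $h_k^+=o(\|(p^k,q^k)\|)$. Since $\{v^k\}$ is bounded, (9) then contradicts Lemma 2.3(a).

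Fix $(p^*,q^*)\in\Sigma$. By (9) and monotonicity,

$$h_k\ge\langle q^*,p^k-p^*\rangle. \tag{13}$$

The points $p^k$ with $h_k\le0$ are bounded, so $h_k\ge-C$.

(b) By (2), $\langle\hat v^j,\hat z^j\rangle\ge h_j$. Put $Z_k=\max_{j\le k}\|\hat z^j\|$. Summing (10) with $z=0$ gives

$$\|\hat z^k\|^2+2\sum_{j=1}^kh_j+\sum_{j=1}^k\|\hat v^j-e^j\|^2\le\|z^0\|^2+2Z_k\sum_{j=1}^k\|e^j\|. \tag{14}$$

Square summability implies $\sum_{j\le k}\|e^j\|=o(\sqrt k)$. Since $h_j\ge-C$, we get $Z_k=O(\sqrt k)$, and so the right side of (14) is $o(k)$. In particular $\sum_{j\le k}h_j^+=O(k)$. By (a), the averages $\bar p^k=k^{-1}\sum_{j=1}^kp^j$ are bounded. Moreover,

$$\frac1k\sum_{j=1}^k\hat v^j=\frac1k\Big(z^0-\hat z^k+\sum_{j=1}^ke^j\Big)\to0,\qquad \varphi(\bar p^k)\le\Big\|\frac1k\sum_{j=1}^kv^j\Big\|^2\to\|\bar v\|^2.$$

Thus all cluster points of $\{\bar p^k\}$ lie in $\Omega_\beta$, and (13) gives $\liminf k^{-1}\sum_{j\le k}h_j\ge0$. Returning to (14), we obtain

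$$\sum_{j=1}^kh_j=o(k),\qquad \sum_{j=1}^k\|\hat v^j-e^j\|^2=o(k). \tag{15}$$

So a subsequence of $\{v^k\}$ tends to $\bar v$, and Lemma 3.2 gives $\|v^k\|\to\|\bar v\|$. By (2), $\|\hat v^k\|^2\le\|v^k\|^2-\|\bar v\|^2\to0$.

(c) Along such a subsequence, $(p^k,q^k)$ is bounded by (a). Every cluster point $(p,q)$ belongs to $\Gamma$, has $p\in\Omega_\beta$ by (b), and hence belongs to $\Sigma$ by (9).

(d) Apply (c) and (13) to the indices with $h_k\le0$. This shows that $\liminf h_k\ge0$, so (15) gives the first assertion.

Let $\varepsilon>0$. By (c), there is $\theta>0$ such that $h_k\le\theta$ implies $d_k\le\varepsilon$ for all large $k$. Together with (a), this gives $d_k\le\varepsilon+C(1+1/\theta)|h_k|$ for all large $k$. Take averages and then let $\varepsilon\to0$. ∎

**Lemma 3.4.** If $\Omega\ne\emptyset$, then $\|v^k\|^2=O(k^{-1/2})$.

**Proof.** Here $\bar v=0$. Let $k$ be large and put $\tau=\lceil\sqrt k/100\rceil$. By Lemma 3.3(d), at least $k/2$ indices $j\in(k+\tau,2k]$ satisfy both $h_j\le1$ and $h_{j-\tau}\le1$. Every integer lies in at most $\tau$ of the intervals $(j-\tau,j]$. By (11), one of these indices $j$ therefore satisfies

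$$\sum_{i=l+1}^j\|v^i-v^{i-1}\|^2\le\frac{8\tau}{k}\|v^k\|^2,\qquad\text{where } l=j-\tau.$$

For $l<i\le j$ and large $k$, the Cauchy–Schwarz inequality and (11) give

$$\|v^i-v^j\|\le3\tau k^{-1/2}\|v^k\|\le\|v^k\|/30,\qquad \|e^i\|\le\|v^k\|/30.$$

By (8) and Lemma 3.3(a),

$$\langle v^j,z^l-z^j\rangle\le\langle q^l,p^j-p^l\rangle+h_l-h_j\le C.$$

Since $z^l-z^j=\sum_{i=l+1}^j(v^i-e^i)$, we obtain

$$\|v^j\|^2\le C/\tau+\|v^j\|\,\|v^k\|/15\le C/\tau+\|v^k\|^2/10.$$

Using (11) again, $\|v^{2k}\|^2\le Ck^{-1/2}+\|v^k\|^2/5$. Hence $\sqrt k\,\|v^k\|^2$ is bounded along $k=2^ik_0$ for a large $k_0$. The second bound in (11) extends this to all $k$. ∎

Suppose now that (S) holds. Any two pairs in $\Sigma$ satisfy $\langle q-q',p-p'\rangle\le0$. Hence $\Sigma=\{p^*\}\times Q$ for a single point $p^*$ and a compact set $Q$. By (9),

$$E_k:=h_k-\langle q^k,p^k-p^*\rangle\ge\sup_{p\in\Omega_\beta}\langle q^k,p^*-p\rangle\ge0. \tag{16}$$

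We measure the error of the $k$th iterate by $\ell_k=E_k+d_k$. The next lemma shows that an iterate with small error acts as an approximate multiplier for all later iterates.

**Lemma 3.5.** Assume (S). Then:

(i) $\min_{k/2\le l\le k}\ell_l\to0$ as $k\to\infty$.

(ii) For every $\eta>0$ there are $\mu,\gamma>0$ such that

$$\langle\hat v^j,\hat z^j-\hat z^l\rangle\ge\mu(\ell_j-\eta)\qquad\text{whenever } j>l\text{ and }\ell_l\le\gamma. \tag{17}$$

**Proof.** (i) Choose $l\in[k/2,k]$ that minimizes $|h_l|$. Lemma 3.3 gives $h_l\to0$ and $d_l\to0$. Then $p^l\to p^*$ and $q^l$ is bounded, so $E_l\to0$.

(ii) We first claim that there is $\mu>0$ such that

$$E_k+\langle q^k-q,p^k-p^*\rangle\ge2\mu(\ell_k-\eta/4),\quad\forall k\ge1,\ q\in Q. \tag{18}$$

Both terms on the left are nonnegative. If the claim fails, there are indices $k_i$ with $\ell_{k_i}>\eta/4$ and points $q_i\in Q$ for which both terms are $o(\ell_{k_i})$. Then $d_{k_i}/\ell_{k_i}\to1$, and we may assume that $q_i\to q^*\in Q$.

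Suppose that a subsequence of $(p^{k_i},q^{k_i})$ converges to $(p,q)\in\Gamma$. Along it both terms tend to zero. Condition (S) gives $p=p^*$, and (16) gives $(p,q)\in\Sigma$. This contradicts $\liminf d_{k_i}\ge\eta/4$.

Otherwise $t_i=\|(p^{k_i},q^{k_i})\|\to\infty$ and $\ell_{k_i}/t_i\to1$. Then $E_{k_i}=o(t_i)$ and, since $q_i\to q^*$, also $\langle q^{k_i}-q^*,p^{k_i}-p^*\rangle=o(t_i)$. By (16), this contradicts Lemma 2.3(b). So (18) holds.

For $j>l$, relations (2) and (8) give

$$\begin{aligned}\langle\hat v^j,\hat z^j-\hat z^l\rangle&\ge\langle\hat v^j,z^j-z^l\rangle=h_j-h_l-\langle z^l,v^j-v^l\rangle\\&\ge h_j-h_l-\langle q^l,p^j-p^l\rangle\\&=E_j-E_l+\langle q^j-q^l,p^j-p^*\rangle.\end{aligned}$$

Choose $q\in Q$ with $\|q^l-q\|\le\ell_l$, and note that $\|p^j-p^*\|\le\ell_j$. By (18), the last expression is at least $2\mu\ell_j-\mu\eta/2-\ell_l-\ell_l\ell_j$. This proves (17) with $\gamma=\min\{\mu,\mu\eta/2\}$. ∎

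We come to the main lemma. Sorting vectors into finitely many narrow cones is a device familiar from the proof of the Besicovitch covering theorem [17]. Here we apply it to the last iterates at which the error lay below a series of thresholds.

**Lemma 3.6.** Let $\{\hat z^k\}$, $\{\hat v^k\}$ and $\{e^k\}$ be any sequences in a finite-dimensional Euclidean space with $\hat z^k=\hat z^{k-1}-\hat v^k+e^k$. Let the numbers $\ell_k\ge0$ satisfy (i) and (ii) of Lemma 3.5. If

$$\sum_{j\ge k}\|e^j\|^2=O(k^{-\alpha})\quad\text{for some }\alpha>0, \tag{19}$$

then $\ell_k\to0$.

**Proof.** *Choice of thresholds.* Cover the space by finitely many cones, say $n_1$, such that any two vectors in the same cone satisfy $\langle\zeta,\zeta'\rangle\ge\frac9{10}\|\zeta\|\|\zeta'\|$. Put $n_2=\lfloor2/\alpha\rfloor+1$ and $J=2n_1n_2$.

Fix $\varepsilon>0$ and set $\gamma_J=\varepsilon$. For $i=J-1,\dots,0$, apply (ii) with $\eta=\gamma_{i+1}/2$ to obtain $\mu_i$ and $\gamma_i$. We may take $\gamma_i\le\gamma_{i+1}$. Let $\kappa$ and $\Lambda$ be the smallest and the largest of the positive numbers $\mu_i\gamma_{i+1}/2$. For $i<J$, $\ell_l\le\gamma_i$ and $j>l$, we then have

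$$\langle\hat v^j,\hat z^j-\hat z^l\rangle\ge\begin{cases}-\Lambda&\text{always},\\ \kappa&\text{if }\ell_j>\gamma_{i+1}.\end{cases} \tag{20}$$

Suppose that $\ell_k>\varepsilon$ for arbitrarily large $k$. For such a $k$, let $l_i$ be the last index $l\le k$ with $\ell_l\le\gamma_i$. By (i), when $k$ is large,

$$k/2\le l_0\le l_1\le\dots\le l_J<k.$$

Put

$$\tau_i=k-l_i,\qquad \zeta_i=\hat z^{l_i}-\hat z^k,\qquad T_k=\sum_{j>k/2}\|e^j\|^2=O(k^{-\alpha}).$$

*Two distance estimates.* For $i<J$, let $R_i=\max_{l_i\le j\le k}\|\hat z^j-\hat z^{l_i}\|$. Sum (10) with $z=\hat z^{l_i}$ and use the first bound in (20). This gives $R_i^2\le2\Lambda\tau_i+2R_i\sqrt{\tau_iT_k}$, and hence $R_i^2\le C\tau_i$.

Now let $i<i'$. Every $j\in(l_{i'},k]$ satisfies $\ell_j>\gamma_{i'}\ge\gamma_{i+1}$. For $l_{i'}\le t\le k$, identity (10) and the second bound in (20) therefore give

$$\|\hat z^t-\hat z^{l_i}\|^2\le\|\zeta_{i'}-\zeta_i\|^2-2\kappa(t-l_{i'})+2R_i\sqrt{\tau_{i'}T_k}.$$

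If in addition $\tau_i\le k^{\alpha/2}\tau_{i'}$, it follows that

$$\|\hat z^t-\hat z^{l_i}\|^2\le\|\zeta_{i'}-\zeta_i\|^2-2\kappa(t-l_{i'})+Ck^{-\alpha/4}\tau_{i'}. \tag{21}$$

*The contradiction.* The $n_2$ intervals $[k^{(j-1)\alpha/2},k^{j\alpha/2}]$, $1\le j\le n_2$, cover $[1,k]$. Since $J+1>2n_1n_2$, there are three indices $i<i'<i''$ whose vectors $\zeta$ lie in one cone and whose numbers $\tau$ lie in one interval. In particular, (21) applies to the pairs $(i,i')$ and $(i',i'')$.

Take $t=k$ in (21). For large $k$ we get $\|\zeta_i\|^2\le\|\zeta_{i'}-\zeta_i\|^2-\kappa\tau_{i'}$, and so

$$\tfrac95\|\zeta_i\|\|\zeta_{i'}\|+\kappa\tau_{i'}\le2\langle\zeta_i,\zeta_{i'}\rangle+\kappa\tau_{i'}\le\|\zeta_{i'}\|^2.$$

This inequality, and the same one for $(i',i'')$, show that

$$\|\zeta_{i'}\|^2\ge\kappa\tau_{i'}>0,\qquad \|\zeta_{i'}\|\ge\tfrac95\|\zeta_i\|,\qquad \|\zeta_{i''}\|\ge\tfrac95\|\zeta_{i'}\|. \tag{22}$$

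The cone property and (22) also give $\|\zeta_{i'}-\zeta_i\|\le\|\zeta_{i'}\|$. Taking $t=l_{i''}$ in (21), we obtain

$$\|\zeta_{i''}-\zeta_i\|^2\le(1+Ck^{-\alpha/4}/\kappa)\,\|\zeta_{i'}\|^2.$$

On the other hand, (22) gives

$$\|\zeta_{i''}-\zeta_i\|\ge\big(\tfrac95-\tfrac59\big)\|\zeta_{i'}\|=\tfrac{56}{45}\|\zeta_{i'}\|.$$

These two bounds are incompatible for large $k$. Hence $\limsup\ell_k\le\varepsilon$ for every $\varepsilon>0$. ∎

**Theorem 3.1.** Assume (A1)–(A3), and let $\{w^k\}$ be generated by Algorithm 3.1 with any fixed $\beta>0$. The set $\mathcal W^*$ may be empty.

(a) If $\Omega\ne\emptyset$ and (S) holds, then

$$\lim_{k\to\infty}\operatorname{dist}(u^k,\mathcal S)=0,$$

and $F(u^k)$ converges to the unique point of $F(\mathcal S)$. In particular, if the solution is unique, then $u^k$ converges to it.

(b) If $\Omega=\emptyset$ and (S) holds, the same conclusions are valid provided that

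$$\sum_{j\ge k}\delta_j^2=O(k^{-\alpha})\quad\text{for some }\alpha>0. \tag{23}$$

(c) Without (S) or (23), we still have $k^{-1}\sum_{j=1}^k\operatorname{dist}(u^j,\mathcal S)\to0$. If $\Omega\ne\emptyset$, we also have

$$\operatorname{dist}(F(u^k),\mathcal K)+\|HF(u^k)-b\|=O(k^{-1/4}).$$

**Proof.** By Lemma 2.2, $\operatorname{dist}(u^k,\mathcal S)\le Cd_k$. Part (c) follows from Lemmas 3.3(d) and 3.4.

In case (a), Lemma 3.4 and (11) give (19) with $\alpha=1/2$. In case (b), condition (19) follows from (23), (11) and the boundedness of $\{v^k\}$. In both cases, Lemmas 3.5 and 3.6 give $\ell_k\to0$. Since $\|p^k-p^*\|\le d_k\le\ell_k$, the conclusions follow. ∎

**Remark 3.1.** Condition (23) holds if $\delta_k=O(k^{-a})$ for some $a>1/2$. If $F=I$ and $g_1,g_2$ are continuous and strictly monotone, then (A1), (A2) and (S) hold and there is at most one solution. In that case, solvability of (1) alone implies that $u^k$ converges to the solution.

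**Remark 3.2.** When $\mathcal W^*\ne\emptyset$, condition (S) can be dropped from the distance conclusion in (a). Indeed, let $z^*$ correspond through (3) to a point of $\mathcal W^*$. The calculation leading to (8) gives $\langle v^k,z^k-z^*\rangle\ge0$. By (6) and (10),

$$(1-\delta_{k-1}^2)\|z^k-z^*\|^2\le\|z^{k-1}-z^*\|^2.$$

Thus $\{z^k\}$ is bounded, $h_k\to0$, and Lemma 3.3(c) applies. This is the setting of [1], where nonsingularity of $g_i$ also gives convergence of $w^k$, even for unbounded $\mathcal S$.

**Example 3.1.** Let $\mathcal X$ be the closed unit disc in $\mathcal R^2$, with $f_1(x)=x$ and $g_1(x)=(x_1-x_2,\ x_1+x_2)$. Let $\mathcal Y=\{0\}\subset\mathcal R$, $f_2=g_2=I$, $A=(0\ \ 1)$, $B=0$ and $b=1$. The unique solution of (1) is $u^*=(0,1,0)$.

A multiplier would make $(-1,1-\lambda)$ a nonnegative multiple of $(0,-1)$, which is impossible. So $\mathcal W^*=\emptyset$, although all other assumptions of [1] hold. Since $g_1$ is not a gradient, the problem is also outside the setting of [11–13]. Theorem 3.1 gives $u^k\to u^*$. At the same time $|\lambda^k|\to\infty$, because any cluster point of $\{w^k\}$ would belong to $\mathcal W^*$.

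## 4 Necessity of Strict Monotonicity

Let $f,g:\mathcal R^{n'}\to\mathcal R^{n'}$. By an *extension* of $(f,g)$ we mean a problem of the form (1) with $x=(x',\omega)\in\mathcal R^{n'}\times\mathcal R^2$, $y\in\mathcal R$, and

$$f_1(x)=(f(x'),\omega),\qquad g_1(x)=(g(x')+c_0,\omega),\qquad f_2(y)=g_2(y)=y.$$

The constant vector $c_0$ and the constraint data $\mathcal X,\mathcal Y,A,B,b$ are arbitrary, and $\Omega$ may be empty.

**Theorem 4.1.** Fix $\beta>0$. Let $(f,g)$ be a continuous, jointly nonsingular pair such that $f$ is $g$-monotone. The following are equivalent.

(i) $f$ is strictly $g$-monotone.

(ii) For every extension of $(f,g)$ that satisfies (A3), every run of Algorithm 3.1 that satisfies (23) has $\operatorname{dist}(u^k,\mathcal S)\to0$.

**Proof.** Every extension satisfies (A1) and (A2). Under (i) it also satisfies (S), so (ii) follows from Theorem 3.1. Suppose now that (i) fails.

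*The problem.* By Lemma 2.2, $\Gamma'=\{(f(x'),\beta(g(x')+c_0))\mid x'\in\mathcal R^{n'}\}$ is maximal monotone. It contains two pairs $(p_0,q_0)$ and $(p_0+a,q_0+c)$ with $a\ne0$ and $\langle a,c\rangle=0$. Choose $c_0$ so that $\langle q_0,a\rangle=1$, and put $(p_t,q_t)=(p_0+ta,q_0+tc)$.

For each $(p,q)\in\Gamma'$, the function $t\mapsto\langle p_t-p,q_t-q\rangle$ is affine and is nonnegative at $0$ and $1$. By maximality, $(p_t,q_t)\in\Gamma'$ for $0\le t\le1$. Define the closed convex sets

$$\mathcal D=\{d\mid\|d\|\le\|a\|,\ \langle q_0,d\rangle\ge0,\ \langle q_1,d\rangle\ge0\},$$

$$\mathcal X=\{(p_0+d,\omega)\mid d\in\mathcal D,\ \omega_2\ge0,\ \langle q_i,d\rangle\,\omega_2\ge\omega_1^2\ \text{ for } i=0,1\}.$$

Take $\mathcal Y=\{0\}$ and the linear constraints $\omega=0$, $y=1$. Then

$$\Omega_\beta=(p_0+\mathcal D)\times\{0\}\times\{\beta^2/(1+\beta^2)\}.$$

The points of $\mathcal S$ correspond to the pairs $(p,q)\in\Gamma'$ such that $p\in p_0+\mathcal D$ and $\langle q,p'-p\rangle\ge0$ for all $p'\in p_0+\mathcal D$. One such pair is $(p_0,q_0)$. The compact set $\mathcal D$ contains a ball of some radius $\varepsilon>0$ about $a/2$. So every such pair satisfies

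$$\varepsilon\|q\|\le\langle q,p_{1/2}-p\rangle\le\langle q_{1/2},p_{1/2}-p\rangle\le C.$$

Thus (A3) holds. No such pair has $p=p_1$: monotonicity would give $\langle q,a\rangle\ge1$, while the choice $p'=p_0$ gives $\langle q,a\rangle\le0$.

*The run.* Put

$$\theta_k=(k+1)^{1/8},\qquad \sigma^k=(-2\theta_k,\theta_k^2),\qquad t_k=\sum_{i\ge1}\big(1-2^{-i}|k-2^{8i}|\big)^+\in[0,1].$$

Let the $x'$-part of $u^k$ be the point that corresponds to $(p_{t_k},q_{t_k})$. Set $\omega^0=0$ and

$$\omega^k=\frac{\omega^{k-1}+(\sigma^k-\sigma^{k-1})/\beta}{1+\beta}\quad(k\ge1),\qquad \lambda_\omega^k=\omega^k-\sigma^k/\beta\quad(k\ge0).$$

Then $\lambda_\omega^k=\lambda_\omega^{k-1}-\beta\omega^k$, as (5) requires, and the $x$-part of $s^k$ is $(q_{t_k},\sigma^k)$. Both $\|\sigma^k-\sigma^{k-1}\|$ and $\|\omega^k\|$ are $O(k^{-3/4})$.

In the $y$-block, start anywhere and take exact steps. Each step is a linear equation in $y^k$ with coefficient $1+\beta+\beta^2$. The corresponding components of $z^k-z^{k-1}$ are $-y^k$ and $-\beta(y^k-1)$, so

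$$\|z^k-z^{k-1}\|^2\ge\beta^2/(1+\beta^2). \tag{24}$$

Let the $x$-part of $\tilde p^k$ be $(p_{t_k},t_k/\theta_k,t_k/\theta_k^2)$, which belongs to $\mathcal X$. For every $(p_0+d,\omega)\in\mathcal X$, the arithmetic–geometric mean inequality gives

$$\langle q_{t_k},d\rangle-2\theta_k\omega_1+\theta_k^2\omega_2\ge0,$$

with equality at the point just chosen. Hence (4) holds with

$$\xi^{k-1}=\Big((t_k-t_{k-1})c,\ \ \omega^k+\sigma^k-\sigma^{k-1}-t_k(\theta_k^{-1},\theta_k^{-2}),\ \ 0\Big).$$

The terms that involve $t_k$ or $t_{k-1}$ vanish unless $|k-2^{8i}|\le2^i$ for some $i$, and then they are $O(2^{-i})$. The other terms are $O(k^{-3/4})$. Consequently $\sum_{j\ge k}\|\xi^j\|^2=O(k^{-1/8})$. By (24), the tolerances $\delta_k=\beta^{-1}\sqrt{1+\beta^2}\,\|\xi^k\|$ satisfy (6) and (23).

At every index $k=2^{8i}$, the first block of $F(u^k)$ equals $p_1$. This is not the first block of any point of $F(\mathcal S)$. Since $\mathcal S$ is compact and $F$ is continuous, $\operatorname{dist}(u^k,\mathcal S)$ does not tend to zero. So (ii) fails. ∎

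**Remark 4.1.** If $f=I$ on $\mathcal R^2$ and $g$ is the rotation by a right angle, the extension also satisfies the Lipschitz and nonsingularity assumptions of [1]. Those assumptions therefore cannot replace (S) in Theorem 3.1(b).

## 5 Conclusions

For continuous, jointly nonsingular, strictly monotone pairs with a nonempty bounded solution set, the whole primal sequence of the APPA of Sun and Tian approaches the solution set even when no Lagrange multiplier exists. The parameter and the error criterion are unchanged. Under the tail condition (23), the result extends to the least-violation problem for inconsistent constraints, and strict monotonicity is necessary in the sense of Theorem 4.1.

The necessity proof uses inconsistent constraints and inexact steps, so it makes no statement about consistent problems or exact steps. We also do not claim that (23) is necessary or that the exponent $1/4$ in Theorem 3.1(c) is optimal.
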